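# Jump or Kink with Honest Coverage: Sharp Length Bounds for Break-point Confidence Sets in Gaussian Segmented Linear Regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In segmented linear regression with one break-point, a kink can be estimated at the pointwise rate $n^{-1/2}$ even when a jump has not been ruled out. We determine how much of this super-efficiency is available to honest confidence sets, whose coverage must hold uniformly over jumps and kinks. The errors are Gaussian and the design is equispaced. At every interior kink, the expected length of an honest set is asymptotically at least an explicit multiple of $n^{-1/3}$. We construct a single set, not necessarily an interval, that has finite-sample coverage and attains this constant at all these kinks. It also attains the best multiple of $n^{-1}$ at almost every jump. We then find the leading term of the cost in maximal length of approaching the kink bound. Finally, if jumps smaller than $g_n$ are excluded from the model, root-$n$ length at every kink is possible if and only if $ng_n^3/\log n\to\infty$.

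*Key words:* change-point; expected length; honest confidence set; super-efficiency; threshold regression

## 1. INTRODUCTION

An estimator with a fast pointwise rate need not come with an equally small margin of error. A confidence set is called honest if its coverage holds uniformly over the parameter space. Its length at one parameter value is then constrained by the neighbouring values that it must also be able to cover. This effect is familiar in nonparametric problems (Low, 1997; Cai & Low, 2004) and for Hodges-type estimators in regular models (Pötscher, 2009).

Chen (2021) found super-efficiency in segmented linear regression. When the break may be either a jump or a kink, the minimax rate for its location is $n^{-1/3}$, yet one estimator has risk $O(n^{-1})$ at each jump and $O(n^{-1/2})$ at each kink. Chen showed that this estimator has an inflated maximal risk, and suggested excluding small jumps from the model as a remedy.

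This note asks how far those gains extend to inference. We keep Chen's model, with Gaussian errors, an equispaced design and one break-point, and fix a confidence level $1-\alpha>1/2$. Length means Lebesgue measure. At an interior kink with slope change $b$ and noise level $\sigma$, we show that the smallest possible expected length of an honest set is asymptotically

$$
2E\{(z_\alpha+Z)_+^{2/3}\}\left(\frac{3\sigma^2}{nb^2}\right)^{1/3},\qquad Z\sim N(0,1),\quad z_\alpha=\Phi^{-1}(1-\alpha).
$$

The lower bound holds even for a set designed for one particular kink with $\sigma$ known. Our main result is that one set attains it at all interior kinks simultaneously, with finite-sample coverage and with $\sigma$ unknown. The same set is asymptotically shortest at almost every jump.

Two further results concern the penalty and the remedy. Coming within a factor $1+\eta$ of the bound at every kink forces a maximal length of order $\{\log(1/\eta)/n\}^{1/3}$, and we find its constant as $\eta\to0$. If small jumps are excluded, the critical size of the exclusion is $(\log n/n)^{1/3}$. At that size the best polynomial rate depends on the kink, and it is slower for sharper kinks.

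The closest earlier procedure is that of Hidalgo et al. (2019). They showed that the likelihood ratio method of Hansen (2000), suitably scaled, remains valid at kinks. We show that at the 95% level the likelihood ratio set is asymptotically longer than ours at every kink, by a factor that evaluates numerically to at least 1.24. Cube-root lower bounds for point estimation were also given by Hidalgo et al. (2022) and, as part of a theory for piecewise polynomials, by Yu et al. (2022). These bound a worst-case risk up to constants, whereas our bound holds at the kink itself and has the exact constant. For rates of change-point confidence sets in other settings, see Bengs & Holzmann (2019), Gavioli-Akilagun & Fryzlewicz (2023) and Hore & Ramdas (2026).

Several of our tools are classical.

- The reduction of expected length to testing is due to Pratt (1961).
- Conditioning on sufficient statistics in change-point problems appears in Worsley (1986), Siegmund (1988) and Knowles et al. (1991).
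- Exact tests in a direction chosen from the fitted values go back to Milliken & Graybill (1970). Yu & Hoff (2018) used an independent statistic to steer Pratt's intervals.
- At jumps we use an integrated likelihood test, an idea found in Siegmund (1988) and Elliott et al. (2015).

Section 2 sets up the problem, Section 3 gives the lower bounds and Section 4 gives the construction. Section 5 compares it with the likelihood ratio set, Section 6 treats the exclusion of small jumps, and Section 7 concludes. Proofs are in the appendix.

## 2. MODEL SETUP: HONEST CONFIDENCE SETS FOR A SINGLE BREAK-POINT

Let $x_i=i/(n+1)$ and $Y_i=f_\theta(x_i)+\sigma\varepsilon_i$ for $i=1,\dots,n$, where $\sigma>0$ is fixed and the $\varepsilon_i$ are independent $N(0,1)$ variables. The parameter $\theta=(\tau,\ell^-,\ell^+)$ consists of a break-point and two affine functions, with $f_\theta=\ell^-$ on $[0,\tau]$ and $f_\theta=\ell^+$ on $(\tau,1]$. Write

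$$
D(x)=\ell^+(x)-\ell^-(x)=J+b(x-\tau),
$$

so that $J$ is the jump size and $b$ is the slope change. For a fixed $\delta\in(0,1/2)$, the parameter space of Chen (2021) is

$$
\Theta=\{\theta:\ \delta\le\tau\le1-\delta,\ \max(|J|,|b|)\ge\delta\}.
$$

We call $\theta\in\Theta$ a kink if $J=0$ and a jump otherwise. A kink is interior if $\delta<\tau<1-\delta$.

Fix $\alpha\in(0,1/2)$. A confidence set is a sequence $\mathcal C=(\mathcal C_n)$ of random subsets of $[0,1]$, jointly measurable in the data and the location. We suppress the index $n$. The set is *honest over* $\Theta$ if

$$
\liminf_{n\to\infty}\ \inf_{\theta\in\Theta}P_\theta(\tau\in\mathcal C)\ge1-\alpha .
$$

The same definition applies to parameter spaces that vary with $n$. The expected length is

$$
L(\theta,\mathcal C)=\int_0^1P_\theta(t\in\mathcal C)\,dt. \tag{1}
$$

## 3. LOWER BOUNDS ON THE EXPECTED LENGTH

For kinks, define

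$$
s_\theta=\left(\frac{3\sigma^2}{nb^2}\right)^{1/3},\qquad K_\alpha=\int_{-\infty}^{\infty}\Phi(z_\alpha-|h|^{3/2})\,dh=2E\{(z_\alpha+Z)_+^{2/3}\}.
$$

For jumps, let $(W_m)_{m\in\mathbb Z}$ be a two-sided random walk with $W_0=0$ and independent $N(0,1)$ steps. For $\rho>0$ put

$$
\zeta_m=\rho W_m-\rho^2|m|/2,\qquad S=\sum_{m\in\mathbb Z}e^{\zeta_m}.
$$

The sum is finite almost surely. Its law has no atoms, because $S$ is strictly increasing in the first step when the other steps are held fixed. Let $q$ be the largest solution of $P(S\le q)=1-\alpha$, and define

$$
H_\alpha(\rho)=E\{S\,\mathbf 1(S\le q)\}.
$$

**THEOREM 1.** *In the model of Section 2, let $\mathcal C$ be honest over $\Theta$. It may depend on $\sigma$ and $\delta$.*

*(a) At every interior kink,*
$$
\liminf_{n\to\infty}L(\theta,\mathcal C)/s_\theta\ge K_\alpha .
$$

*(b) Fix $\ell^-$ and $\ell^+$. For Lebesgue almost every $\tau$ such that $\theta=(\tau,\ell^-,\ell^+)$ is a jump in $\Theta$,*
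$$
\limsup_{n\to\infty}\,nL(\theta,\mathcal C)\ge H_\alpha(|J|/\sigma).
$$

Part (a) rules out honest root-$n$ inference at even one interior kink. To see where it comes from, keep the two lines and move the break from $\tau$ to $t=\tau+hs_\theta$. This creates a small jump, and moves the mean vector by about $\sigma|h|^{3/2}$ in Euclidean norm. An honest set covers $t$ under the new distribution. By the Neyman–Pearson lemma, it also covers $t$ under the old one, with limiting probability at least $\Phi(z_\alpha-|h|^{3/2})$.

Equality requires the test of almost every location $t$ to be asymptotically most powerful against the true parameter. Ordinarily this cannot hold at all true locations at once. Here the relevant alternative has its break where the two lines cross. The crossing point can be estimated at nearly the rate $n^{-1/2}$, much finer than $s_\theta$, from the statistic that is sufficient under the hypothesis $\tau=t$. Each test can therefore be aimed at the right alternative without affecting its level.

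## 4. A CONFIDENCE SET THAT ATTAINS THE BOUNDS

Let $k(t)=\#\{i:x_i\le t\}$. For $2\le k\le n-2$, fit separate least squares lines to observations $1,\dots,k$ and $k+1,\dots,n$. This projects $Y$ onto a four-dimensional space $V_k$. Write $\Pi_k$ for the projection, $\widehat D_k$ for the right fitted line minus the left one, and

$$
\mathrm{RSS}_k=\|Y-\Pi_kY\|^2,\qquad \widehat\sigma_k=\mathrm{RSS}_k^{1/2}/m_n,\qquad e_k=(Y-\Pi_kY)/\widehat\sigma_k ,
$$

where $m_n$ is the mean of the $\chi_{n-4}$ distribution. If $k(\tau)=k$, then $e_k$ is uniform on the sphere of radius $m_n$ in $V_k^\perp$ and is independent of $(\widehat D_k,\widehat\sigma_k)$.

Moving the break from after observation $k$ to after observation $j\in\{0,\dots,n\}$ changes the mean by the vector $v_{kj}(D)$ with entries $D(x_i)\{\mathbf 1(i>j)-\mathbf 1(i>k)\}$. The estimated change and log-likelihood ratio are

$$
\widehat v_{kj}=v_{kj}(\widehat D_k)/\widehat\sigma_k,\qquad \Lambda_{kj}=\langle e_k,\widehat v_{kj}\rangle-\|\widehat v_{kj}\|^2/2 .
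$$

Let $\widehat\kappa_k$ be the root of $\widehat D_k$, which almost surely exists and is unique. Put $\widehat w_k=\widehat v_{k,k(\widehat\kappa_k)}$.

Choose $a\in(1,\infty]$ such that $\alpha_a=\alpha-2ae^{1-a}>0$, with the convention $\alpha_\infty=\alpha$. Let $\alpha'=\alpha_a-2/n$. We say that $k$ is accepted if it passes the following three steps.

*Step 1.* Require $\mathrm{RSS}_k\le n^{4/(n-6)}\min_{2\le j\le n-2}\mathrm{RSS}_j$.

*Step 2.* Require $\max_j\Lambda_{kj}\le a$. This step is void when $a=\infty$.

*Step 3.* If $|\widehat D_k(x_k)|\le\widehat\sigma_kn^{-1/6}$, require
$$
\langle e_k,\widehat w_k\rangle\le z_n\|\widehat w_k\|. \tag{2}
$$
Otherwise, with $M_n=\lfloor\log^2n\rfloor$, require
$$
\sum_{j:\,|j-k|\le M_n}\exp(\Lambda_{kj})\le\widehat q_k. \tag{3}
$$

In (2), $z_n$ is the $(1-\alpha')$-quantile of one coordinate of a uniform point on the sphere of radius $m_n$ in $\mathbb R^{n-4}$. Thus $z_n>0$ and $z_n\to z_{\alpha_a}$. In (3), $\widehat q_k$ is the $(1-\alpha')$-quantile of the left side when $e_k$ is uniform on its sphere and the $\widehat v_{kj}$ are held fixed.

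Let $\widehat{\mathcal C}^a$ be the union of the cells $[x_k,x_{k+1})$ over accepted $k$. It uses neither $\sigma$ nor $\delta$. The switch in Step 3 is borrowed from the estimator of Chen (2021). Here it is made separately for each hypothesised location and depends only on the sufficient statistic, so it does not disturb coverage.

**THEOREM 2.** *In the model of Section 2, if $n\ge3/\delta$ and $n>2/\alpha_a$, then $P_\theta(\tau\in\widehat{\mathcal C}^a)\ge1-\alpha$ for all $\theta\in\Theta$ and $\sigma>0$. Moreover,*

$$
\limsup_{n\to\infty}L(\theta,\widehat{\mathcal C}^a)/s_\theta\le K_{\alpha_a}\quad\textit{at every kink},
$$
$$
\limsup_{n\to\infty}\,nL(\theta,\widehat{\mathcal C}^a)\le H_{\alpha_a}(|J|/\sigma)\quad\textit{at every jump},
$$

*and $\sup_{\theta\in\Theta}L(\theta,\widehat{\mathcal C}^a)=O\{(\log n/n)^{1/3}\}$. In particular, $\widehat{\mathcal C}^\infty$ attains both bounds of Theorem 1.*

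Exact optimality at kinks has a cost at nearby small jumps, and Step 2 controls that cost. For $\eta\ge0$, define

$$
\mathcal M(\eta)=\inf_{\mathcal C}\ \limsup_{n\to\infty}\ n^{1/3}\sup_{\theta\in\Theta}L(\theta,\mathcal C).
$$

The infimum is over sets that are honest over $\Theta$ and satisfy $\limsup_nL(\theta,\mathcal C)/s_\theta\le(1+\eta)K_\alpha$ at every kink.

**THEOREM 3.** *In the model of Section 2, $\mathcal M(0)=\infty$ and $\mathcal M(\eta)<\infty$ for every $\eta>0$. As $\eta\to0$,*

$$
\mathcal M(\eta)\sim(1-\alpha)\left\{\frac{6\sigma^2\log(1/\eta)}{\delta^2}\right\}^{1/3}.
$$

*This leading term is attained by $\widehat{\mathcal C}^a$ with $a=\log(1/\eta)+2\log\log(1/\eta)$.*

Thus a set with maximal length $O(n^{-1/3})$ can come arbitrarily close to the kink bound, but cannot attain it at every kink.

## 5. NUMERICAL COMPARISON WITH THE LIKELIHOOD RATIO SET

Put $\chi=-\log\{1-(1-\alpha)^{1/2}\}$. In our homoscedastic model, the likelihood ratio set $\widehat{\mathcal C}^{\mathrm{LR}}$ of Hansen (2000) and Hidalgo et al. (2019) is the union of the cells with

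$$
n(\mathrm{RSS}_k-\min_j\mathrm{RSS}_j)/\min_j\mathrm{RSS}_j\le2\chi .
$$

**PROPOSITION 1.** *In the model of Section 2, at every kink,*
$$
\liminf_{n\to\infty}L(\theta,\widehat{\mathcal C}^{\mathrm{LR}})/s_\theta\ge K^{\mathrm{LR}}_\alpha=2\int_0^\infty p(h^3)\,dh,
$$
*where*
$$
p(u)=(1-e^{-\chi})\{F_{1/2}(u)-e^{u-\chi}F_{3/2}(u)\},\qquad F_y(u)=\Phi\Big(\frac{\chi-yu}{\sqrt u}\Big)-e^{2y\chi}\,\Phi\Big(\frac{-\chi-yu}{\sqrt u}\Big).
$$

Numerical quadrature gives $K_{0.05}\approx2.67$ and $K^{\mathrm{LR}}_{0.05}\approx3.32$. Since lengths scale as $n^{-1/3}$, the 95% likelihood ratio set asymptotically needs at least 1.9 times as many observations as $\widehat{\mathcal C}^\infty$ to reach the same expected length at a kink. These figures describe limits and are not simulation results.

## 6. EXCLUDING SMALL JUMPS

The remedy in Chen (2021) requires every nonzero jump to have size at least $\delta$. To see how far this can be weakened, take $g_n>0$ and let

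$$
\Theta(g_n)=\{\theta\in\Theta:\ J=0\ \text{ or }\ |J|\ge g_n\}.
$$

For $k=k(t)$, let $\mathrm{se}(t)$ be the usual least squares standard error of $\widehat D_k(t)$. Let $T(y)$ be the two-sided level-$y$ critical value of Student's distribution with $n-4$ degrees of freedom. Define $\widehat{\mathcal C}^{\mathrm{gap}}$ as the set of $t$ satisfying at least one of the following conditions:

(A) $k$ passes Step 1 and $|\widehat D_k(t)|\le T(\alpha-1/n)\,\mathrm{se}(t)$;

(B) $t\in\widehat{\mathcal C}^\infty$ and $|\widehat D_k(t)|\ge g_n-T(1/n)\,\mathrm{se}(t)$.

**THEOREM 4.** *In the model of Section 2, $\widehat{\mathcal C}^{\mathrm{gap}}$ has coverage at least $1-\alpha$ throughout $\Theta(g_n)$ when $n\ge3/\delta$ and $n>2/\alpha$. Its expected length is $O(n^{-1})$ at every fixed jump.*

*(a) Suppose that $ng_n^3/(\sigma^2\log n)\to\lambda\in(0,\infty]$. For a kink $\theta$, put*
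$$
\beta_\theta=\min\left(\frac12,\ \frac13+\frac{\lambda}{6|b|}\right).
$$
*Every set honest over $\Theta(g_n)$ has $L(\theta,\mathcal C)\ge n^{-\beta_\theta+o(1)}$ at every interior kink. At every kink, $L(\theta,\widehat{\mathcal C}^{\mathrm{gap}})\le n^{-\beta_\theta+o(1)}$, and this length is $O(n^{-1/2})$ if $|b|<\lambda$.*

*(b) There is a set that is honest over $\Theta(g_n)$ and has expected length $O(n^{-1/2})$ at every kink if and only if $ng_n^3/\log n\to\infty$.*

It may seem surprising that $\beta_\theta$ decreases with $|b|$. The nearest permitted jump with the same two lines has its break at distance $g_n/|b|$ from the kink. Its squared standardised distance from the truth is about $ng_n^3/(3\sigma^2|b|)$, so it is harder to rule out when the kink is sharper.

## 7. DISCUSSION

Over $\Theta$, honesty removes the gain in rate that a super-efficient estimator enjoys at kinks. The root-$n$ information about the crossing point is still useful, because it identifies the alternative against which each test should be directed. To recover the gain in rate one must exclude small jumps, but the excluded range may shrink almost as fast as $n^{-1/3}$.

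Our results have some limits. The lower bounds apply to intervals, but our sets may be disconnected, and we have not determined the best constant among intervals. The bound at jumps holds for almost every location, and we do not claim it for all. Finite-sample coverage relies on Gaussian errors. The necessity in Theorem 4(b) uses the fact that $\Theta$ places no upper bound on $|b|$; part (a) gives the threshold for an individual kink.

## APPENDIX: PROOFS

We give the proofs for $\sigma=1$. The general case follows by dividing the data, the lines and all bounds on their sizes by $\sigma$. The letters $C$ and $c$ denote positive constants that do not depend on $n$.

Given $\theta$, let $\theta_t=(t,\ell^-,\ell^+)$, and write $P_t$ and $E_t$ for probability and expectation under $\theta_t$. Let $\mu_j$ be the mean vector with the same lines and the break after observation $j$, so that $\mu_j-\mu_k=v_{kj}(D)$. Put

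$$
k_0=k(\tau),\quad \mu=\mu_{k_0},\quad u_j=\|\mu_j-\mu\|^2,\quad u(t)=u_{k(t)},\quad \xi_j=\langle\varepsilon,\mu_j-\mu\rangle-u_j/2 .
$$

At a fixed kink, a Riemann sum gives

$$
u(t)=\{1+o(1)\}\,|(t-\tau)/s_\theta|^3 \tag{4}
$$

uniformly over $t\in[0,1]$ with $|t-\tau|\ge n^{-2/5}$.

For an honest set, choose $\alpha_n\to\alpha$ such that its coverage is at least $1-\alpha_n$ throughout the parameter space.

### Proof of Theorem 1

*Proof.* (a) Suppose that a parameter in the space has break-point $t$ and mean vector $\mu'$. The event $\{t\in\mathcal C\}$ has probability at least $1-\alpha_n$ under that parameter. The Neyman–Pearson lemma gives

$$
P_\theta(t\in\mathcal C)\ge\Phi(z_{\alpha_n}-\|\mu'-\mu\|). \tag{5}
$$

At a kink $|b|\ge\delta$, so $\theta_t\in\Theta$ for all $t\in[\delta,1-\delta]$. Apply (5) to $\theta_t$ and substitute $t=\tau+hs_\theta$ in (1). The claim follows from (4) and Fatou's lemma.

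(b) For any nonnegative random variable $X$, event $A$ and $x\ge0$,

$$
E(X\mathbf 1_A)\ge xP(A)-E(x-X)_+. \tag{6}
$$

Equality holds for $X=S$, $A=\{S\le q\}$ and $x=q$. Hence
$$
H_\alpha(\rho)=\sup_{x\ge0}\{x(1-\alpha)-E(x-S)_+\}.
$$
Define $H_{\alpha,M}(\rho)$ by replacing $S$ in this supremum with $S_M=\sum_{|m|\le M}e^{\zeta_m}$. It is nonnegative and lower semicontinuous in $\rho$, and it increases to $H_\alpha(\rho)$ as $M\to\infty$.

The set of $\tau$ for which $\theta$ is a jump in $\Theta$ is a finite union of intervals. Let $I$ be a compact interval in its interior, and put

$$
G_n(\tau)=(n+1)\int_0^1P_\tau(t\in\mathcal C)\,\mathbf 1\{|k(t)-k(\tau)|\le M\}\,dt .
$$

Then $G_n(\tau)\le2M+1$ and $G_n(\tau)\le(n+1)L(\theta,\mathcal C)$. The law $P_\tau$ is constant on each cell, so Fubini's theorem gives

$$
\int_IG_n(\tau)\,d\tau\ge\int_{I_n}E_t\{X_{n,t}\mathbf 1(t\in\mathcal C)\}\,dt,\qquad X_{n,t}=\sum_{|j-k(t)|\le M}\frac{dP_{x_j}}{dP_t}.
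$$

Here $I_n$ is $I$ with a piece of length $(M+1)/(n+1)$ removed from each end.

Under $P_t$, the variable $X_{n,t}$ converges in law to $S_M$ with $\rho=|D(t)|$. By (6) and honesty, the lower limit of the last integrand is at least $H_{\alpha,M}(|D(t)|)$. Apply Fatou's lemma on the right and its reverse form to the bounded functions $G_n$. This gives

$$
\int_I\limsup_nG_n(\tau)\,d\tau\ge\int_IH_{\alpha,M}(|D(\tau)|)\,d\tau .
$$

Since $I$ is arbitrary, the same inequality holds between the integrands almost everywhere. Let $M\to\infty$. □

### Ancillary Lemmas

If $y_1,\dots,y_m$ is an arithmetic progression, then

$$
\sum_{i=1}^my_i^2\ge\frac m4\max(y_1^2,y_m^2), \tag{7}
$$

because each leverage in an equispaced linear regression is at most $4/m$.

Suppose that $m=|j-k_0|\ge2$. Apply (7) to the values of $D$ at the design points between the two breaks, and let $y$ be the larger absolute end value. Then $|b|(m-1)/(n+1)\le2y$ and $|J|\le y+|b|/(n+1)\le3y$. Consequently, for all $\theta\in\Theta$,

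$$
u_j\ge c\,(mJ^2+b^2m^3/n^2)\ge c\,\delta^2m^3/n^2\qquad(m\ge2). \tag{8}
$$

Let $\omega_n=(\log n/n)^{1/2}$. Let $B_n$ be the event on which both of the following hold:

- $|\|\varepsilon\|^2-n|\le6n\omega_n$;
- $|\langle\varepsilon,v\rangle|\le(10\log n)^{1/2}\|v\|$ for every vector $v$ that is affine on an interval of indices and zero elsewhere.

There are at most $n^2$ intervals, and $P(\chi_2^2>10\log n)=n^{-5}$. Together with chi-squared concentration, this gives $P(B_n^c)\le n^{-2}$ for large $n$. Thus $B_n^c$ contributes at most $n^{-2}$ to any expected length. On $B_n$, the second bound extends, with a larger constant, to vectors with a bounded number of affine pieces.

We say that $k$ *survives* if it passes Step 1.

**LEMMA 1.** *For large $n$, the following hold on $B_n$, uniformly over $\theta\in\Theta$ and surviving $k$:*
$$
u_k\le C\log n,\qquad |x_k-\tau|\le C(\log n/n)^{1/3},\qquad |\widehat\sigma_k-1|\le C\omega_n .
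$$
*Each fitted line is within $C\omega_n$ of the corresponding true line on $[0,1]$. In particular, $r_k=\Pi_kY-\mu_k$ satisfies $\|r_k\|_\infty\le C\omega_n$.*

*Proof.* The vector $\Delta=\Pi_kY-\mu$ has at most three affine pieces. Since $\mathrm{RSS}_{k_0}\le\|\varepsilon\|^2$, survival implies
$$
\|\varepsilon-\Delta\|^2=\mathrm{RSS}_k\le\|\varepsilon\|^2+C\log n.
$$
Hence $\|\Delta\|^2\le C(\log n)^{1/2}\|\Delta\|+C\log n$, and so $\|\Delta\|^2\le C\log n$. It follows that $\mathrm{RSS}_k=\|\varepsilon\|^2+O(\log n)$. As $m_n^2=n+O(1)$, this proves the claim about $\widehat\sigma_k$.

Suppose that $k\ge k_0$; the other case is symmetric. On the first $k_0\ge\delta n/2$ indices, $\Delta$ is the error of the left fitted line. By (7), this error is at most $C\omega_n$ on $[0,1]$. On the indices $k_0<i\le k$, the entry $\Delta_i$ equals that error minus $D(x_i)$. Therefore $u_k\le C\log n$, and (8) bounds $|x_k-\tau|$. Finally, $n-k\ge\delta n/2$ for large $n$, so (7) also bounds the error of the right fitted line. □

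**LEMMA 2.** *On $B_n$, uniformly over $\theta\in\Theta$, surviving $k$, and $j$ with $u_j\le\log^3n$, both $\Lambda_{kj}$ and $\widehat\sigma_k^2\Lambda_{kj}$ equal $\xi_j-\xi_k+o(1)$.*

*Proof.* Write $v=\mu_j-\mu_k$ and $d=v_{kj}(\widehat D_k-D)$. Then

$$
\widehat\sigma_k^2\Lambda_{kj}=\langle Y-\mu_k-r_k,\,v+d\rangle-\tfrac12\|v+d\|^2,\qquad \xi_j-\xi_k=\langle Y-\mu_k,v\rangle-\tfrac12\|v\|^2 .
$$

By (8), $|j-k|\le Cn^{2/3}\log n$. By Lemma 1, both $d$ and the restriction of $r_k$ to the indices between the breaks have norm at most $Cn^{-1/6}\log n$. Also $\|v\|\le C\log^{3/2}n$. Since $Y-\mu_k=\varepsilon+\mu-\mu_k$, we have $|\langle Y-\mu_k,d\rangle|\le C(\log n)^{1/2}\|d\|$.

The two displayed quantities therefore differ by $O(n^{-1/7})$. Both are $O(\log^3n)$, so division by $\widehat\sigma_k^2$ changes them by $o(1)$. □

**LEMMA 3.** *Let $\theta\in\Theta$ vary with $n$, with $J=O(n^{-1/3})$ and with $|b|$ bounded away from zero and infinity. Let $\kappa=\tau-J/b$ and $w_k=\mu_{k(\kappa)}-\mu_k$. For large $n$, on $B_n$, every surviving $k$ is tested by (2). Uniformly over surviving $k$ with $|x_k-\kappa|\ge n^{-2/5}$,*

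$$
\frac{\langle e_k,\widehat w_k\rangle}{\|\widehat w_k\|}=\frac{\langle\varepsilon+\mu-\mu_k,\,w_k\rangle}{\|w_k\|}+o(1).
$$

*Proof.* Put $y=|x_k-\kappa|$. By Lemma 1, both $y$ and $|\widehat D_k(x_k)|$ are $O\{(\log n/n)^{1/3}\}$. This proves the first claim.

Lemma 1 also shows that $|\widehat\kappa_k-\kappa|\le C\omega_n$ and that the slopes of $\widehat D_k$ and $D$ have the same sign, say positive. The entries of $w_k$ are then $D(x_i)_+-D(x_i)\mathbf 1(i>k)$. Those of $\widehat\sigma_k\widehat w_k$ are given by the same formula with $\widehat D_k$ in place of $D$. Corresponding entries thus differ by at most $C\omega_n$.

When $y\ge n^{-2/5}$, both vectors are supported on at most $Cny$ indices, and $\|w_k\|^2\ge cny^3$. Their unit vectors therefore differ in norm by at most $C\omega_n/y=O(n^{-1/11})$. The difference has a bounded number of affine pieces, so its inner product with $\varepsilon+\mu-\mu_k$ is $o(1)$.

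Next, $|\langle r_k,\widehat w_k\rangle|/\|\widehat w_k\|\le C\omega_n(ny)^{1/2}=o(1)$. The result follows because $\widehat\sigma_ke_k=\varepsilon+\mu-\mu_k-r_k$, the main term is $O\{(\log n)^{1/2}\}$, and $\widehat\sigma_k=1+O(\omega_n)$. □

### Proof of Theorem 2

*Proof.* The uniform bound on the length follows from Lemma 1. We prove the other claims in turn.

*Coverage.* Take $k=k_0$, which lies in $\{2,\dots,n-2\}$ because $n\ge3/\delta$.

For Step 1, fix $j$ and let $V$ be a six-dimensional space containing $V_j+V_k$. Then
$$
\mathrm{RSS}_j/\mathrm{RSS}_k\ge\|\varepsilon-\Pi_V\varepsilon\|^2/\|\varepsilon-\Pi_k\varepsilon\|^2 .
$$
The right side has distribution function $x^{(n-6)/2}$ on $[0,1]$. A union bound shows that Step 1 fails with probability at most $1/n$.

For the remaining steps, condition on $(\widehat D_k,\widehat\sigma_k)$. Let $\varepsilon'$ be an independent standard normal vector, and put
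$$
e'=m_n(\varepsilon'-\Pi_k\varepsilon')/\|\varepsilon'-\Pi_k\varepsilon'\|. \tag{9}
$$
Then $e'$ has the conditional law of $e_k$, and $E(\varepsilon'\mid e')=e'$.

The function $\Psi(y)=\max_j\{\langle y,\widehat v_{kj}\rangle-\|\widehat v_{kj}\|^2/2\}$ is convex and nonnegative. At $y=\varepsilon'$, the exponentials of the terms in this maximum form a mean-one martingale on each side of $k$. Hence $P\{\Psi(\varepsilon')>x\}\le2e^{-x}$. For finite $a$, Jensen's inequality gives
$$
Ee^{(1-1/a)\Psi(e')}\le Ee^{(1-1/a)\Psi(\varepsilon')}\le2a.
$$
By Markov's inequality, Step 2 fails with probability at most $2ae^{1-a}$.

The conditioning fixes which test is used in Step 3. Test (3) has level at most $\alpha'$ by definition. So does test (2), because $z_n>0$ and projection onto $V_k^\perp$ does not increase $\|\widehat w_k\|$. Adding the three bounds gives

$$
P_\theta(\tau\notin\widehat{\mathcal C}^a)\le\alpha-1/n. \tag{10}
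$$

*Kinks.* Here $\kappa=\tau$ and $w_k=\mu-\mu_k$. Lemma 3 and (4) give, uniformly over $|t-\tau|\ge2n^{-2/5}$,

$$
P_\theta(t\in\widehat{\mathcal C}^a,\ B_n)\le\Phi\big[z_{\alpha_a}+o(1)-\{1-o(1)\}|(t-\tau)/s_\theta|^{3/2}\big]. \tag{11}
$$

Integrate over $t$ and use $n^{-2/5}=o(s_\theta)$.

*Jumps.* Put $\rho=|J|$, define $q$ with $\alpha_a$ in place of $\alpha$, and fix $\gamma>0$. Work on $B_n$. By (8) and Lemma 1, every surviving $k$ has $|k-k_0|\le C\log n$ and is tested by (3).

We first bound the critical value. For $|j-k|\le M_n$, the entries of $\widehat v_{kj}$ between the breaks equal $J\operatorname{sign}(k-j)+O(\omega_n)$. On the analogue of $B_n$ for $\varepsilon'$, inequality (7) gives $\|\Pi_k\varepsilon'\|_\infty\le C\omega_n$. On that event, (9) yields $\|e'-\varepsilon'\|_\infty\le C\omega_n(\log n)^{1/2}$.

Thus, outside an event of probability $n^{-2}$, the sum in (3) evaluated at $e'$ is at most $1+o(1)$ times a copy of $S_{M_n}$. Since $S_{M_n}\le S$ and $P(S\le q+\gamma/2)>1-\alpha_a$, we obtain $\widehat q_k\le q+\gamma$ for large $n$, uniformly over surviving $k$.

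Next, for $|m|\le2M_n$, we have $u_{k_0+m}\le\log^3n$ and $\xi_{k_0+m}=\zeta_m+o(1)$ uniformly. Here $\zeta$ is built from signed partial sums of the errors on either side of $k_0$. With $M=\lfloor M_n/2\rfloor$, the window in (3) contains every $j$ with $|j-k_0|\le M$. By Lemma 2, the number of accepted indices is at most
$$
N_M=\#\{|m|\le M:\ S_M\le xe^{\zeta_m}\},\qquad x=q+2\gamma .
$$

Summing the defining inequalities shows that $N_M\le x$. Also $S_M\ge1$, and $e^{\zeta_m}\to0$ almost surely as $|m|\to\infty$. The reverse Fatou lemma therefore gives

$$
\limsup_{M\to\infty}EN_M\le\sum_mP(Se^{-\zeta_m}\le x)=\sum_mE\{e^{\zeta_{-m}}\mathbf 1(S\le x)\}=E\{S\mathbf 1(S\le x)\}.
$$

The first equality holds because the law of $(\zeta_{m+j}-\zeta_m)_{j\in\mathbb Z}$ has density $e^{\zeta_{-m}}$ with respect to the law of $\zeta$. Indeed, both operations reverse the drift of the steps between $0$ and $-m$. Each cell has length $1/(n+1)$, so letting $\gamma\to0$ completes the proof. □

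### Proof of Theorem 3

*Proof. Lower bound.* We combine a quantitative Neyman–Pearson lemma with a change of measure in the spirit of Brown & Low (1996).

Let $\eta>0$, and let $\mathcal C$ satisfy the constraints defining $\mathcal M(\eta)$. Fix an interior kink with $|b|=\delta$, and write $s=s_\theta$. For $t\in[\delta,1-\delta]$, define the excess
$$
R_n(t)=P_\tau(t\in\mathcal C)-\Phi\{z_{\alpha_n}-u(t)^{1/2}\}.
$$
By the proof of Theorem 1(a),

$$
R_n\ge0,\qquad \limsup_ns^{-1}\int_\delta^{1-\delta}R_n(t)\,dt\le\eta K_\alpha . \tag{12}
$$

When $u(t)>0$, let $Z_t=dP_t/dP_\tau$ and choose $\nu_t$ so that $P_t(Z_t\ge\nu_t)=1-\alpha_n$. Then $R_n(t)=P_\tau(t\in\mathcal C)-P_\tau(Z_t\ge\nu_t)$. Coverage at $\theta_t$ implies

$$
\begin{aligned}
R_n(t)&\ge E_\tau\big[\{\mathbf 1(t\in\mathcal C)-\mathbf 1(Z_t\ge\nu_t)\}(1-Z_t/\nu_t)\big]\\
&\ge P_\tau(t\notin\mathcal C,\ Z_t\ge2\nu_t).
\end{aligned}\tag{13}
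$$

The last step holds because the integrand is nonnegative everywhere and is at least one on the stated event.

Fix $h_0>0$, let $t_0=\tau+h_0s$, and take $t\in(\tau,t_0)$. The variable $Z_t$ depends only on observations in $(\tau,t]$. Its law is therefore the same under $P_{t_0}$ as under $P_t$. Splitting according to whether $Z_{t_0}\le1/\eta$ and using (13), we obtain

$$
P_{t_0}(t\in\mathcal C)\ge\Phi\{z_{\alpha_n}-u(t)^{-1/2}\log2\}-P_{t_0}(Z_{t_0}>1/\eta)-R_n(t)/\eta .
$$

Integrating over $t$ and using (4) and (12) gives

$$
\liminf_n\frac{L(\theta_{t_0},\mathcal C)}{s}\ge\int_0^{h_0}\Phi(z_\alpha-h^{-3/2}\log2)\,dh-h_0\,\Phi\left\{\frac{h_0^3/2-\log(1/\eta)}{h_0^{3/2}}\right\}-K_\alpha .
$$

Take $h_0^3=2(1-\gamma)\log(1/\eta)$ with $\gamma\in(0,1)$ fixed. As $\eta\to0$, the right side is $\{1-\alpha+o(1)\}h_0$. Since $n^{1/3}s=(3/\delta^2)^{1/3}$ and $\gamma$ is arbitrary, the lower bound follows. As $\mathcal M$ is nonincreasing, we also get $\mathcal M(0)=\infty$.

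*Upper bound.* Fix a finite $a$. By Lemma 2 with $j=k_0$, acceptance of $k$ on $B_n$ implies $-\xi_k\le a+o(1)$. Since $\xi_k\sim N(-u_k/2,u_k)$, Markov's inequality for $e^{\xi_k/2}$ gives

$$
P_\theta(k\text{ is accepted},\ B_n)\le Ce^{-u_k/8}, \tag{14}
$$

uniformly over $\Theta$, with $C$ depending on $a$.

Consider any sequence of parameters in $\Theta$. By (8) and (14), its expected lengths are at most
$$
Cn^{-1}\big[1+\min\{J^{-2},(n/|b|)^{2/3}\}\big].
$$
This is $o(n^{-1/3})$ if $n^{1/3}|J|\to\infty$ or $|b|\to\infty$. After passing to subsequences, it remains to treat the case in which $b$ converges, $|b|\ge\delta$, and $(\tau-\kappa)/s_\theta$ tends to a finite limit $h_0$. We take $h_0\ge0$, the other sign being symmetric.

For $t=\kappa+hs_\theta$ with $h\notin\{0,h_0\}$ and $k=k(t)$, Riemann sums give $u_k\to u=|h^3-h_0^3|$ and

$$
\frac{\langle\mu-\mu_k,w_k\rangle}{\|w_k\|}\to d(h)=\begin{cases}|h|^{3/2},&h<0,\\0,&0<h<h_0,\\(h^3-h_0^3)/h^{3/2},&h>h_0.\end{cases}
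$$

Apply Lemma 3 and the consequence of Step 2 noted above, using (8) and (14) for domination. This gives

$$
\limsup_n\frac{L(\theta,\widehat{\mathcal C}^a)}{s_\theta}\le\int\min\left[\Phi\{z_{\alpha_a}-d(h)\},\ \Phi\Big(\frac{a-u/2}{\sqrt u}\Big)\right]dh .
$$

For $h>h_0$ we have $d(h)\ge(h-h_0)^{3/2}$. The two outer ranges thus contribute at most $K_{\alpha_a}$ together.

For $0<h<h_0$, put $y=h_0-h$, so that $u\ge y^3$. Fix $\gamma>0$ and split at $y^3=2(1+\gamma)a$. The middle range contributes at most

$$
(1-\alpha_a)\{2(1+\gamma)a\}^{1/3}+\int_0^\infty\Phi\left\{-\frac{\gamma y^{3/2}}{2(1+\gamma)}\right\}dy .
$$

These bounds do not depend on $h_0$, and $n^{1/3}s_\theta\le(3/\delta^2)^{1/3}$. As $\gamma$ is arbitrary, we conclude that

$$
\limsup_nn^{1/3}\sup_{\theta\in\Theta}L(\theta,\widehat{\mathcal C}^a)\le\{1-\alpha+o(1)\}(6a/\delta^2)^{1/3}\qquad(a\to\infty).
$$

For the stated choice of $a$, we have $a\sim\log(1/\eta)$ and $\alpha-\alpha_a=o(\eta)$. The map $\alpha\mapsto K_\alpha$ is locally Lipschitz, so $K_{\alpha_a}\le(1+\eta)K_\alpha$ for small $\eta$. By Theorem 2, $\widehat{\mathcal C}^a$ then satisfies the constraints defining $\mathcal M(\eta)$. Finiteness for all $\eta>0$ follows by monotonicity. □

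### Proof of Proposition 1

*Proof.* Keeping the lines fitted at $k$ and moving the break to $j$ shows that
$$
\mathrm{RSS}_j\le\mathrm{RSS}_k-2\widehat\sigma_k^2\Lambda_{kj}.
$$
Fix $h\ne0$, put $t=\tau+hs_\theta$, and let $\widehat k$ minimise $\mathrm{RSS}_j$. The index $\widehat k$ always survives, and $k_0$ survives with probability tending to one. Apply the inequality to the moves from $k_0$ to $k(t)$ and from $\widehat k$ to $k_0$. By Lemma 2, with probability tending to one,
$$
\mathrm{RSS}_{k(t)}-\mathrm{RSS}_{\widehat k}\le2(\max_j\xi_j-\xi_{k(t)})+o(1).
$$
Also $\mathrm{RSS}_{\widehat k}/n\to1$ in probability.

Let $\xi(u)=W(u)-|u|/2$, where $W$ is a two-sided Brownian motion. The vector $(\xi_j)$ has the law of this process evaluated at the points $\operatorname{sign}(j-k_0)u_j$. Hence
$$
\liminf_nP_\theta(t\in\widehat{\mathcal C}^{\mathrm{LR}})\ge P\{\sup\xi-\xi(u)<\chi\},\qquad u=|h|^3 .
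$$

The variables $\sup_{v\ge u}\xi(v)-\xi(u)$ and $\sup_{v\le0}\xi(v)$ are independent standard exponentials. They are independent of $X_v=\xi(u-v)-\xi(u)$, $0\le v\le u$, which is a Brownian motion with drift $1/2$. The last probability is therefore
$$
(1-e^{-\chi})\,E\big\{(1-e^{X_u-\chi})\,\mathbf 1(\max_{v\le u}X_v<\chi)\big\}.
$$
A Brownian motion with drift $y$ stays below $\chi$ up to time $u$ with probability $F_y(u)$. Tilting by $e^{X_u-u}$ changes the drift from $1/2$ to $3/2$, so the expression equals $p(u)$. Fatou's lemma completes the proof. □

### Proof of Theorem 4

*Proof. Coverage and jumps.* The ratio $\{\widehat D_{k_0}(\tau)-J\}/\mathrm{se}(\tau)$ has Student's distribution with $n-4$ degrees of freedom. If $J=0$, condition (A) fails at $\tau$ with probability at most $1/n+(\alpha-1/n)$. If $|J|\ge g_n$, condition (B) fails with probability at most $\alpha$, by (10).

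On $B_n$, we have $\mathrm{se}(t)\le Cn^{-1/2}$ whenever $k(t)$ survives. At a fixed jump, Lemma 1 then shows that no $t$ satisfies (A) on $B_n$ for large $n$. The $O(n^{-1})$ bound follows from Theorem 2.

*Lower bound in (a).* Translating the kink horizontally to $t$ gives a kink whose mean vector is within $Cn^{1/2}|t-\tau|$ of $\mu$. Applying (5) for $|t-\tau|\le n^{-1/2}$ yields $L(\theta,\mathcal C)\ge cn^{-1/2}$.

Now suppose that $\lambda<\infty$, and fix $\gamma>0$. If $g_n\le|b|(t-\tau)\le(1+\gamma)g_n$, then $\theta_t\in\Theta(g_n)$ for large $n$. By (4),
$$
u(t)\le\{(1+\gamma)^3+o(1)\}\frac{\lambda\log n}{3|b|}.
$$
These $t$ form an interval of length $n^{-1/3+o(1)}$. Since $\log\Phi(-x)\sim-x^2/2$, inequality (5) gives
$$
L(\theta,\mathcal C)\ge n^{-1/3-(1+\gamma)^3\lambda/(6|b|)+o(1)}.
$$
Let $\gamma\to0$.

*Upper bound in (a).* Fix a kink. By Lemma 1, only locations with $|t-\tau|\le C(\log n/n)^{1/3}$ contribute on $B_n$. For these $t$, the statistic $\widehat D_{k(t)}(t)$ is a linear combination of the observations with weights of size $O(1/n)$. It is therefore Gaussian with variance at most $C/n$. Its mean differs from $D(t)=b(t-\tau)$ by at most
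$$
Cn^{-1}\|\mu-\mu_{k(t)}\|_1\le C(|t-\tau|+1/n)\,|D(t)|\le|D(t)|/2
$$
for large $n$. The probability that (A) holds together with $B_n$ is thus at most $P(|Z|\ge cn^{1/2}|t-\tau|-C)$. Its integral over $t$ is $O(n^{-1/2})$.

Since $T(1/n)=O\{(\log n)^{1/2}\}$, condition (B) on $B_n$ implies
$$
|b(t-\tau)|\ge g_n-C\omega_n=\{1-o(1)\}g_n .
$$
By (11), the contribution of (B) is at most
$$
s_\theta\exp\left[-\{1-o(1)\}\frac{ng_n^3}{6|b|}\right].
$$
For finite $\lambda$ this equals $n^{-1/3-\lambda/(6|b|)+o(1)}$. It is $o(n^{-1/2})$ whenever $|b|<\lambda\le\infty$.

*Part (b).* Sufficiency is the case $\lambda=\infty$ of part (a). For necessity, suppose that $ng_n^3/\log n$ does not tend to infinity. Then along a subsequence $g_n\le g_n'=(\lambda\log n/n)^{1/3}$ for some finite $\lambda>0$. Along it, any set honest over $\Theta(g_n)$ is also honest over the smaller space $\Theta(g_n')$. The lower bound argument applies along that subsequence. At an interior kink with $|b|>\lambda$ we have $\beta_\theta<1/2$, so the expected length is not $O(n^{-1/2})$. □
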